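# Recovering a Collection from its K-Randomization

Claude

*Autonomous unpublished manuscript*

## 1 Repeated randomization

We work in the setting of Zhilyaev and Zeber (*K-Randomization*, 2016). A **record** is a vector in $\mathcal B_L=\{0,1\}^L$. A **collection** of $n$ records is described by its vector of counts $m$, and $\mathcal S_n$ is the set of all such vectors. Two collections are $\|m-m'\|_1/2$ **steps** apart, and are **neighbours** if they are one step apart.

The randomization $R$ flips the bits of a record independently with **lie probability** $0<q<1/2$, and $p=1-q$. The query $A(m)$ applies $R$ independently to every record and releases only the counts of the resulting vectors. Zhilyaev and Zeber analyze one report per user. We borrow their title for the following extension.

**Definition.** The **$K$-randomization** of $m$ is $A(Km)$. That is, each user submits $K$ independently randomized copies of their record, and all $nK$ reports are anonymized together.

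Differential privacy concerns an observer who knows every record but one. We consider an observer who knows none of them, and ask how large $K$ must be before the transcript gives away the collection itself.

**Definition.** The **recovery threshold** $K_*=K_*(n,L,q)$ is the least $K$ for which some decoder, given $A(Km)$, returns $m$ with probability at least $2/3$ for every $m\in\mathcal S_n$.

Write
$$\theta=p-q,\qquad \beta=2\log_2\frac1{2\theta},\qquad V=\min(n,2^L).$$
Then $(2\theta)^{2i}=2^{-\beta i}$, and $\beta>0$ exactly when $q>1/4$. The symbols $\lesssim$ and $\asymp$ hide positive factors depending only on $q$.

**Theorem 1.1.** *Fix $0<q<1/2$. For all $n,L\ge1$,*
$$K_*\asymp\begin{cases} n\log(2L) & \text{if } q<1/4,\\[2pt] n\log(2L)+n\,V^{\beta}\log\log(4V) & \text{if } q>1/4.\end{cases}$$
*If $q=1/4$, then $n\log(2L)\lesssim K_*\lesssim n\log(2LV)$. The upper bounds are attained by decoders using a number of arithmetic operations polynomial in $n$, $L$ and $K$.*

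Thus there is a phase transition at $q=1/4$. For example, take $L=n$. The threshold has order $n\log n$ for every $q\le1/4$, while at $q=3/8$ it has order $n^3\log\log n$. At $q=1/4$ itself, our bounds leave a logarithmic gap when $L=V^{o(1)}$.

Below the transition, the hardest collections to tell apart are neighbours. Above it a second obstacle appears: exchanging the even vectors of a subcube for the odd ones. This can alter a constant fraction of the records and still be far less visible than altering one.

**Remark.** The closest earlier problem is noisy population recovery, in which a distribution on $k$ vectors is learned from i.i.d. randomized samples. It was introduced by Dvir, Rao, Wigderson and Yehudayoff (ITCS 2012). Improving on Wigderson and Yehudayoff (FOCS 2012) and Lovett and Zhang (STOC 2015), De, Saks and Tang (arXiv:1602.07616) reach accuracy $\alpha$ in time polynomial in $L$ and $(k/\alpha)^{\tilde O(\theta^{-4})}$. Their theorem allows arbitrary weights. For an $n$-record collection it gives $n^{\tilde O(\theta^{-4})}\,\mathrm{poly}(L)$ samples.

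Our decoders also work on i.i.d. samples from such a collection, and need $n^{\max(2,\,2\log_2(1/\theta))}$ samples up to logarithmic factors. Lower bounds for i.i.d. samples do not transfer to $A(Km)$, where every record is reported exactly $K$ times and there is no sampling noise. Sections 5 and 6 deal with this difficulty.

## 2 Moments of a collection

For $S\subset[L]=\{1,\dots,L\}$, let $x^S=\prod_{j\in S}x_j$ and $\chi_S(x)=\prod_{j\in S}(1-2x_j)$. The **moment**
$$a(S)=\sum_x m(x)\,x^S$$
counts the records having a 1 in every position of $S$. In particular $a(\emptyset)=n$. Expanding $\chi_S$ gives
$$\widehat m(S):=\sum_x m(x)\chi_S(x)=\sum_{T\subset S}(-2)^{|T|}a(T).\tag{2.1}$$

### 2.1 Rounding

Let $y_1,\dots,y_{nK}$ be the reports, in any order, and put
$$Z_S=\frac{1}{K\theta^{|S|}}\sum_i\chi_S(y_i).$$
Call a nonempty set $S$ **good** if $|Z_S-\widehat m(S)|<2^{|S|-1}$. Suppose $S$ is good and the moments of its proper subsets are known. Substituting $Z_S$ in (2.1), solving for $a(S)$ and taking the nearest integer then gives $a(S)$ exactly. We call this **rounding** $S$.

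**Lemma 2.1.** *The probability that $S$ is not good is at most $2\exp\big(-K2^{-\beta|S|}/(8n)\big)$.*

*Proof.* Since $\mathsf E\chi_S(R(x))=\theta^{|S|}\chi_S(x)$, failure requires a sum of $nK$ independent signs to deviate from its mean by at least $K(2\theta)^{|S|}/2$. Apply Hoeffding's inequality. $\square$

Each additional position shrinks the signal by a factor $\theta$, but doubles the spacing between its possible values. The two effects balance at $q=1/4$.

### 2.2 Standard sets

Order sets first by size and then lexicographically. Given a nonempty $X\subset\mathcal B_j$, call $S\subset[j]$ **standard** for $X$ if the function $x^S$ on $X$ is not a linear combination of earlier monomials. The following facts are classical, and underlie the algorithm of Möller and Buchberger (1982).

**Lemma 2.2.** *The standard sets of size at most $t$ index a basis of the polynomial functions of degree at most $t$ on $X$. There are $|X|$ standard sets in all. They are closed under taking subsets, have size at most $\log_2|X|$, and can be listed in time polynomial in $|X|$ and $j$.*

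*Proof.* The first two statements follow from the definition. If $S$ is not standard and $i\notin S$, multiply the relation for $x^S$ by $x_i$. This expresses $x^{S\cup\{i\}}$ through earlier monomials, so the standard sets are closed under subsets. Hence $2^{|S|}\le|X|$ for standard $S$. To list them, we need only test one-element extensions of those already found. $\square$

In particular, a function on $X$ is determined by its moments over the standard sets.

## 3 Decoding

Our decoders use the transcript only by rounding sets. The sets rounded in an error-free run form a list that depends on $m$ alone. If all of them are good, the actual run is error-free. It therefore suffices to sum the bound of Lemma 2.1 over that list. A run that meets an inconsistency or exceeds the error-free time bound is stopped.

### 3.1 The case $q\le1/4$

Following Dvir et al., we recover one position at a time. Suppose the collection is known on the first $j-1$ positions, where it has support $X$. For $u\in X$, let $g(u)$ count the records beginning with $(u,1)$. The moments of $g$ are the numbers $a(S\cup\{j\})$.

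Round $S\cup\{j\}$ for each standard set $S$ of $X$, in increasing order. This is possible because each proper subset either lies in $[j-1]$ or has already been rounded. The results determine $g$, and hence the collection on the first $j$ positions. Altogether we round at most $LV$ sets, each of size at most $1+\log_2n$.

If $q=1/4$, the failure probability is at most $2LVe^{-K/(8n)}$, so $K\ge8n\log(6LV)$ suffices.

If $q<1/4$, put $b=4\theta^2-1>0$, so that $2^{-\beta i}=(1+b)^i\ge bi$. There are at most $L^i$ sets of size $i$. The failure probability is therefore at most
$$2\sum_{i\ge1}\big(Le^{-bK/(8n)}\big)^i,$$
which is at most $1/3$ once $K\ge 8b^{-1}n\log(7L)$.

### 3.2 The case $q>1/4$

Large sets are now expensive, and we must round very few of them. The idea is to use cheaper moments to confine the records to $O(n)$ candidates first. Put
$$h=\lceil\log_2n\rceil,\qquad H=h+6,\qquad t=\lfloor h/2-\sqrt h\rfloor .$$
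By the central limit theorem, $\mathsf P[Bin(H,1/2)\le t]$ tends to $0.0227\ldots>2^{-6}$. Hence there is an absolute constant $n_0$ such that
$$\sum_{i\le t}\binom Hi>n\qquad\text{for }n\ge n_0.\tag{3.1}$$
For $n<n_0$, the decoder of Section 3.1 rounds $O(L)$ sets of bounded size, which gives $K_*\lesssim\log(2L)$. Assume from now on that $n\ge n_0$.

**Lemma 3.1.** *Suppose a family of sets is closed under subsets and has at most $n$ members of size at most $t$. Then it has at most $\binom Hs$ members of each size $s>t$, and at most $129n$ members in all.*

*Proof.* We use the Kruskal–Katona theorem in the following form. If $i\le s\le H$, any $\binom Hs$ distinct sets of size $s$ contain between them at least $\binom Hi$ distinct sets of size $i$.

If the first claim failed, the family would have at least $\binom Hs$ members of size $s$ for some $t<s\le H$. (If it has a member larger than $H$, take $s=H$.) It would then have at least $\binom Hi$ members of each size $i\le t$, contradicting (3.1). The total is therefore at most $n+2^H\le129n$. $\square$

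The decoder has three steps. If $L\le H$, set $Y=\mathcal B_L$ and go directly to Step 3. Otherwise $V=n$, and we begin with Step 1.

**Step 1: discard dependent positions.** Round all sets of size at most 2. This yields the Gram matrix of the columns of the $n\times L$ matrix of records. From it we find a basis of at most $n$ columns, and express every other column in that basis. Each record is then a known linear function of its bits in the basis positions. We keep only these positions, numbered $1,\dots,L'$ with $L'\le n$.

This step fails with probability at most $1/9$ when $K$ is at least a sufficiently large multiple of $n\log(2L)$.

**Step 2: list candidates.** Start from $Y_0=\mathcal B_0$, and let $X_j=Y_{j-1}\times\{0,1\}$. Define $Y_j$ as the set of common zeros in $X_j$ of all polynomials $g(x_1,\dots,x_j)$ of degree at most $t$ satisfying
$$\sum_xm(x)\,g(x)^2=0.\tag{3.2}$$
These are exactly the polynomials of degree at most $t$ that vanish on the length-$j$ prefixes of all the records. By induction, $Y_j$ contains those prefixes.

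A polynomial of degree at most $t$ that vanishes on the prefixes also vanishes on $Y_j$. So the polynomial functions of degree at most $t$ on $Y_j$ form a space of dimension at most $n$. Lemma 3.1 therefore applies to the standard sets of $Y_j$, and $|Y_j|\le129n$.

To compute $Y_j$, it is enough to consider combinations of the standard monomials of $X_j$ of degree at most $t$. In that basis, the quadratic form (3.2) has entries $a(S\cup T)$, and we need its kernel. We obtain the entries by rounding all subsets of these unions. Finally, set $Y=Y_{L'}$.

Over all $j$, this rounds $O(n^4)$ sets, each of size at most $2t\le h-2\sqrt h$. We also round the standard sets of $Y$ of size at most $t$ here. The failure probability is at most
$$O(n^4)\exp\Big(-\frac{K2^{-\beta h}}{8n}\,2^{2\beta\sqrt h}\Big).$$
Since $h\lesssim2^{2\beta\sqrt h}$, this is at most $1/9$ when $K$ is at least a sufficiently large multiple of $n^{1+\beta}$.

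**Step 3: find the counts.** Round the remaining standard sets of $Y$ in increasing order, and solve for $m$.

Let $\ell=\min(L,H)$, so that $2^\ell\asymp V$. No set rounded here has size greater than $\ell$, and at most $\binom{\ell}{i}\le\ell^i$ have size $\ell-i$. If $K\ge 8Cn2^{\beta\ell}\log(2\ell)$, the failure probability is at most
$$2\sum_{i\ge0}\ell^{\,i}(2\ell)^{-C2^{\beta i}}.$$
Since $i+1\lesssim2^{\beta i}$, this is at most $1/9$ for a suitable $C=C(q)$.

As $\log(2\ell)\asymp\log\log(4V)$, all the upper bounds in Theorem 1.1 are now proved.

**Remark.** Locating a support through the kernel of a moment matrix is a standard device in the work of Curto and Fialkow on truncated moment problems. Bounding the zero set of low-degree polynomials by counting standard monomials appears in the work of Nie and Wang (2015) on finite-degree Zariski closures.

## 4 Neighbouring collections

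**Proposition 4.1.** *For all $n$, $L$ and $q$,*
$$K_*\ge\frac{pq}{\theta^2}\,n\log\Big(1+\frac L9\Big).$$

*Proof.* Let $m_0$ consist of $n$ zero vectors. For $j\in[L]$, obtain $m_j$ by setting bit $j$ of one record to 1. Let $P_j$ be the law of the $nK$ reports from $m_j$, listed in random order.

The ratio $dP_j/dP_0$ is an average, over $K$-subsets $I$ of the reports, of a product of single-report likelihood ratios. Under $P_0$, each single-report ratio has mean 1 and second moment $p^2/q+q^2/p=1+\kappa$, where $\kappa=\theta^2/(pq)$. For independent uniform $K$-subsets $I,I'$, it follows that
$$\mathsf E_{P_0}\Big(\frac{dP_j}{dP_0}\Big)^2=\mathsf E(1+\kappa)^{|I\cap I'|}\le\sum_i\binom Ki\frac{\kappa^i}{n^i}\le e^{\kappa K/n}.$$
Put $\Delta=e^{\kappa K/n}-1$, and let $F_j$ be the event that a successful decoder returns $m_j$. These events are disjoint. Two applications of Cauchy–Schwarz give
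$$\frac23(L+1)\le\sum_{j=0}^LP_j(F_j)\le1+\sum_{j=1}^L\sqrt{\Delta P_0(F_j)}\le1+\sqrt{L\Delta}.$$
Hence $\Delta\ge L/9$. $\square$

This completes the proof of Theorem 1.1 for $q\le1/4$. For $q\ge1/4$ we have $pq/\theta^2\ge3/4$, and so
$$K_*\ge n/13.\tag{4.1}$$

## 5 Even and odd collections

In this section and the next, $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 5.1 A single exchange

On $\mathcal B_\ell$, let $\mathbf e$ be the collection containing each vector of even weight once, and $\mathbf o$ the same for odd weight. Each has $d=2^{\ell-1}$ records. Write $\mathbf 1=\mathbf e+\mathbf o$. We show that exchanging $\mathbf e$ for $\mathbf o$ satisfies an approximate differential privacy condition, provided enough copies of $\mathbf 1$ are present.

**Proposition 5.1.** *There is an absolute constant $\ell_0$ with the following property. Let $q\ge1/4$ and $\ell\ge\ell_0$, and let $\lambda\ge2^\ell/13$ be an integer. Let $P$ and $P'$ be the laws of $A(\lambda\mathbf 1+\mathbf e)$ and $A(\lambda\mathbf 1+\mathbf o)$. Then, for every event $F$,*
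$$P'(F)\le P(F)+\epsilon\big(P(F)+\ell^{-1}\big)+\lambda^{-2},\qquad \epsilon=C(2\theta)^\ell\sqrt{\frac{\log\ell}{\lambda2^\ell}}.\tag{5.1}$$

The proof extracts input-independent noise from the common records, as in Cheu, Smith, Ullman, Zeber and Zhilyaev (arXiv:1808.01394) and the privacy blanket of Balle, Bell, Gascón and Nissim (arXiv:1903.02837). The uniform reports we extract are too few by a factor exponential in $\ell$. A second source of noise, confined to the last bit, recovers that factor.

*Proof.* Put $\gamma=(3/4)^\ell$ and $\mu=\gamma\lambda$. Then $\mu\ge(3/2)^\ell/13$. Also $\mu^2/\lambda\ge(9/8)^\ell/13$, so $\mu\ge\sqrt\lambda$ for large $\ell$. Let $U$ be the uniform law on $\mathcal B_\ell$, and call the first $\ell-1$ bits of a vector its **stem**.

*Uniform reports.* Arrange $\lfloor\lambda/2\rfloor$ copies of $\mathbf 1$ into pairs $\{x,x^*\}$ of opposite vectors. Let $w_x$ be the density of $R(x)$ with respect to $U$. For every $y$ we have $w_x(y)w_{x^*}(y)=(1-\theta^2)^\ell\ge\gamma$. By the inequality of arithmetic and geometric means,
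$$\tfrac12\big(w_x(y)w_{x^*}(y')+w_{x^*}(y)w_x(y')\big)\ge\gamma .$$
So the unordered reports of a pair can be generated as two independent uniform vectors with probability $\gamma$, and from a residual law otherwise. The expected number of uniform reports lies between $2\mu d/3$ and $\mu d$. By Chernoff's bound, their number lies in $[\mu d/2,\,2\mu d]$ except with probability $2e^{-c\mu}$.

*Fair last bits.* In each remaining copy of $\mathbf 1$, randomize the last bit of a record by keeping it with probability $\theta$ and replacing it with a fair coin otherwise. Let $M_u$ count the reports that have stem $u$ and a replaced last bit. Since the transition matrix of $R$ is doubly stochastic, $\mathsf EM_u\ge\lambda(1-\theta)\ge\lambda/2$. Thus $M_u\ge\lambda/4$ for every $u$, except with probability $de^{-\lambda/16}$.

Condition on everything about the common records other than the values of the uniform reports and of the fair coins. The conditioning has the same law in both experiments. Assume that the two count bounds above hold, and let $P,P'$ now denote the conditional laws. Apart from a fixed count vector, the transcript consists of:

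- $N$ **main** reports, namely the uniform reports together with the $d$ reports from $\mathbf e$ or $\mathbf o$;
- for each stem $u$, a further $M_u$ reports with that stem and fair last bits.

List the main reports in random order, and let $f,f'$ be their densities with respect to $U^N$ under $P,P'$. Let $Q$ be the law under which all main reports are instead independent and uniform. Since $N\ge\mu d/2$,
$$\eta^2:=\frac{8d(1+\theta^2)^\ell}{N}\le\frac{16\,(5/4)^\ell}{\mu}\le208\Big(\frac56\Big)^\ell .$$
So $\eta\le1/\ell$ for large $\ell$. Lemma 6.1 then gives $Q(F)\le P(F)+C/\ell$, and a decomposition $f-f'=G_1+G_2$.

*Combining the two sources of noise.* Let $N_u$ count the main reports with stem $u$, and let $\Omega$ be the event that $N_u\le6\mu$ for all $u$. Each of $\mathbf e$ and $\mathbf o$ contains every stem once, so the reported stems have the same law under $P$ and $P'$. Under that law $\mathsf EN_u\le2\mu+1\le3\mu$, and hence $P'(\Omega^c)\le de^{-\mu}$. Therefore
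$$P'(F)-P(F)\le\big|\mathsf E_Q[G_1I_{F\cap\Omega}]\big|+\big|\mathsf E_Q[G_2I_{F\cap\Omega}]\big|+de^{-\mu}.\tag{5.2}$$

Fix stems belonging to $\Omega$. Under $Q$, the last bits are independent fair signs, and $F$ depends only on their total within each stem. Moreover $N_u/(N_u+M_u)\le\rho:=24\mu/\lambda$. Put
$$\sigma=(2\theta)^\ell\sqrt{\rho/N}\le(2\theta)^\ell\sqrt{\frac{96}{\lambda2^\ell}}.$$
Note that $\mu$ has cancelled.

Both $f-f'$ and $G_1$ are symmetric in the main reports and have mean zero given the stems. The same therefore holds for $G_2$. By Lemmas 6.2 and 6.1, the second term of (5.2) is at most
$$\sqrt\rho\,\|G_2\|\le C\sigma/\ell .$$

Let $W$ be the conditional expectation of $G_1$ given the stems and the totals. Given the stems, $W$ is a linear combination of fair signs whose squared coefficients sum to
$$\frac{(2\theta)^{2\ell}}{N^2}\sum_u\frac{N_u^2}{N_u+M_u}\le\sigma^2 .$$
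Hence $Q(|W|>z\sigma,\ \Omega)\le2e^{-z^2/2}$. Integrating this tail beyond $z=\sqrt{2\log\ell}$ bounds the first term of (5.2) by
$$\sigma\big(\sqrt{2\log\ell}\;Q(F)+2/\ell\big).$$

Together with $Q(F)\le P(F)+C/\ell$, these estimates bound the first two terms of (5.2) by $\epsilon(P(F)+\ell^{-1})$. Finally, average over the conditioning. Since $d\le7\lambda$, the exceptional probabilities total at most $C\lambda e^{-c\sqrt\lambda}$. This is at most $\lambda^{-2}$ when $\ell_0$ is large. $\square$

### 5.2 Repeated exchanges

We now apply the exchange $K$ times. The factor $\log\log V$ arises because it can take place on any of about $\log_2V$ faces of a cube. The argument also rules out approximate recovery.

**Proposition 5.2.** *Let $q>1/4$ and $K\ge n/13$, and let $V$ exceed a suitable absolute constant. Suppose that, for every $m\in\mathcal S_n$, a decoder given $A(Km)$ comes within $V/32$ steps of $m$ with probability at least $2/3$. Then $K\gtrsim nV^\beta\log\log V$.*

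*Proof.* Let $\ell=\lfloor\log_2V\rfloor-2$ and $r=\lfloor n/2^{\ell+1}\rfloor\ge2$. Identify $\mathcal B_{\ell+1}$ with a subcube of $\mathcal B_L$ by appending zeros. Let $m_0$ contain $r$ copies of each vector of this subcube, filled up to $n$ records arbitrarily.

For $j\in[\ell+1]$, obtain $m_j$ from $m_0$ by exchanging one copy of $\mathbf e$ for $\mathbf o$ on the face $x_j=0$. For distinct $i,j\in[\ell+1]$, the difference $m_i-m_j$ equals $\pm1$ on the $2^\ell$ vectors of the subcube with $x_i\ne x_j$. So these collections are $2^{\ell-1}>V/16$ steps apart.

Let $F_j$ be the event that the output is within $V/32$ steps of $m_j$. These events are disjoint, so we can fix $j$ such that $F_j$ has probability at most $1/\ell$ under $A(Km_0)$.

Pass from $Km_0$ to $Km_j$ by $K$ single exchanges. Each exchange leaves at least $\lambda=K(r-1)$ copies of the face untouched. We have $\lambda\ge K\ge2^\ell/13$ and $\lambda2^\ell\ge Kn/6$.

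Inequality (5.1) extends to randomized tests by averaging. It therefore remains valid after we append the noise in the constant positions and add the reports of all other records. Iterating it $K$ times gives
$$\frac23\le(1+\epsilon)^K\Big(\frac2\ell+\frac K{\lambda^2}\Big)\le\frac3\ell\,e^{K\epsilon}.$$
For large $\ell$, it follows that
$$\tfrac12\log\ell\le K\epsilon\le C(2\theta)^\ell\sqrt{\frac{K\log\ell}{n}}.$$
Thus $K\ge cn2^{\beta\ell}\log\ell$, and $2^\ell>V/8$. $\square$

By (4.1), Proposition 5.2 applies to $K=K_*$ when $V$ is large. For bounded $V$, the required bound is (4.1) itself. Together with Proposition 4.1, this proves Theorem 1.1, subject to the two lemmas below.

**Remark.** By Lemma 2.1 with $|S|=1$, any two given neighbours can be told apart once $K$ is a large multiple of $n$. Suppose $q>1/4$ and $L\ge\log_2n$. Then there is a polynomially wide range of $K$ in which every single change is detectable, yet no decoder can reliably recover $31/32$ of the records of every collection.

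## 6 Symmetric functions of reports: properties

We first compare $\mathbf e$ and $\mathbf o$ when they are mixed with uniform reports. The orthogonal expansion (6.1) is the one Han and Niles-Weed (arXiv:2408.09341) use for permutation mixtures. What we need in addition is the cancellation between $\mathbf e$ and $\mathbf o$ at every order. All norms are $L^2$ norms under the uniform law, and $\chi=\chi_{[\ell]}$.

**Lemma 6.1.** *List in random order the $d$ reports from $\mathbf e$ together with $N-d$ independent uniform vectors, and let $f$ be the density of the list with respect to $U^N$. Define $f'$ in the same way from $\mathbf o$. Put $B=(1+\theta^2)^\ell$, and suppose $\eta=\sqrt{8dB/N}\le1/6$. Then $\|f-1\|\le C\eta$, and $f-f'=G_1+G_2$, where*
$$G_1=\frac{(2\theta)^\ell}{N}\sum_{i=1}^N\chi(y_i),\qquad\|G_2\|\le C\eta\,\frac{(2\theta)^\ell}{\sqrt N}.$$

*Proof.* The density of $R(x)$ is $1+\varphi_x$, where
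$$\varphi_x=\sum_{S\ne\emptyset}\theta^{|S|}\chi_S(x)\chi_S,\qquad\|\varphi_x\|^2\le B.$$
Multiply symmetric functions by taking their tensor product and averaging over all orders of the arguments. This product is commutative and associative, and the norm is submultiplicative for it.

In this algebra, let $E_j$ be the $j$-th elementary symmetric polynomial of the $\varphi_x$ with $x$ even, and let $s_j$ be their $j$-th power sum. Define $E_j'$ and $s_j'$ from the odd vectors. Expanding the density gives
$$f=1+\sum_{j=1}^df_j,\qquad f_j=\binom Nj^{-1}\sum_{I\subset[N],\,|I|=j}E_j(y_I),\tag{6.1}$$
and likewise for $f'$. Each $E_j$ has mean zero in each argument, so terms with different $I$ are orthogonal. Since $\binom Nj\ge(N/j)^j$,
$$\|f_j\|\le\|E_j\|\,(j/N)^{j/2},\qquad\|f_j-f_j'\|\le\|E_j-E_j'\|\,(j/N)^{j/2}.\tag{6.2}$$
Also $s_1=-s_1'=d\theta^\ell\chi$, so $f_1-f_1'=G_1$.

Newton's identities state that $\sum_jE_jz^j=e^{\alpha}$ as formal power series, where $\alpha=\sum_i(-1)^{i-1}s_iz^i/i$. The coefficients of $\alpha$, and of its odd counterpart $\alpha'$, are bounded in norm by those of
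$$\Psi(z)=d\theta^\ell z+d\sum_{i\ge2}\frac{(\sqrt B\,z)^i}{i}.$$
Write $e^{\Psi(z)}=\sum_kc_kz^k$. Using
$$e^\alpha-e^{\alpha'}=(\alpha-\alpha')\int_0^1e^{v\alpha+(1-v)\alpha'}\,dv,$$
we obtain
$$\|E_j\|\le c_j,\qquad\|E_j-E_j'\|\le\sum_{i=1}^j\frac{\|s_i-s_i'\|}{i}\,c_{j-i}.\tag{6.3}$$

For $1\le k\le d$, take $z=\sqrt{k/(4dB)}$, so that $\sqrt B\,z\le1/2$. Since $d\theta^{2\ell}\le B$, we have $\Psi(z)\le\sqrt k/2+k/4\le3k/4$. The bound $c_k\le z^{-k}e^{\Psi(z)}$ now gives
$$c_k\,(2k/N)^{k/2}\le(3\eta)^k.\tag{6.4}$$
This also holds for $k=0$, with $0^0=1$.

The cancellation appears in the power sums:
$$s_i-s_i'=\sum_x\chi(x)\varphi_x^{\otimes i}=2^\ell\sum\theta^{|S_1|+\dots+|S_i|}\,\chi_{S_1}\otimes\dots\otimes\chi_{S_i}.$$
The last sum runs over nonempty sets $S_1,\dots,S_i$ that cover each position an odd number of times. In particular every position is covered, so
$$\|s_i-s_i'\|^2\le4^\ell\big(i\theta^2(1+\theta^2)^{i-1}\big)^\ell=(2\theta)^{2\ell}\,i^\ell B^{i-1}.$$
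For $1\le i\le d$, put $g=\log_2i$. Then $g\le i-1$ and $g^2\le2(i-1)$, and hence
$$i^{\ell-1}\,i^{i-1}=d^{\,g}\,i^{i-1-g}\,2^{g^2}\le(4d)^{i-1}.$$
Consequently,
$$\frac{\|s_i-s_i'\|}{i}\,(2i/N)^{i/2}\le\sqrt{2/N}\,(2\theta)^\ell\,\eta^{i-1}.\tag{6.5}$$

By convexity of $x\log x$, we have $(i+k)^{i+k}\le(2i)^i(2k)^k$. Combining this with (6.2)–(6.5) gives
$$\|f_j\|\le(3\eta)^j,\qquad\|f_j-f_j'\|\le\sqrt{2/N}\,(2\theta)^\ell\,j\,(3\eta)^{j-1}.$$
Sum the first bound over $j\ge1$ and the second over $j\ge2$. $\square$

The last lemma is a case of the maximal correlation bound for partial sums of Dembo, Kagan and Shepp (*Bernoulli*, 2001), applied to several groups at once. For signs it has a short direct proof.

**Lemma 6.2.** *Divide independent fair signs into groups. Suppose group $u$ has $N_u$ main signs and $M_u$ others, with $N_u\le\rho(N_u+M_u)$. Let $G$ be a mean-zero function of the main signs that is symmetric within each group. Then*
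$$\big\|\mathsf E[G\mid\text{group totals}]\big\|^2\le\rho\,\|G\|^2.$$

*Proof.* Expand $G$ in the orthogonal products $\prod_ue_{j_u}(\text{main signs of }u)$, where $e_j$ is the $j$-th elementary symmetric polynomial. Conditioning on the totals replaces the factor for group $u$ by
$$\binom{N_u}{j_u}\binom{N_u+M_u}{j_u}^{-1}e_{j_u}(\text{all signs of }u).$$
The products remain orthogonal, and the squared norm of each is multiplied by
$$\prod_u\binom{N_u}{j_u}\Big/\binom{N_u+M_u}{j_u}.$$
Since $G$ has mean zero, every product in its expansion has some $j_u\ge1$. The multiplier is therefore at most $\rho$. $\square$
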